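# The Optimal Error of the Stored Model in Low-precision SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Large embedding tables can be trained in half precision with stochastic rounding, so that no full-precision copy is kept. The guarantee of Zhang, Yang and Yuen for this method concerns an average of the iterates, which the system does not store. It has a $(\log T)/T$ term and an error floor of order $\epsilon GR$, where $\epsilon$ is the relative precision, $G$ bounds the gradients and $R$ bounds the norm of the minimizer. In this work, we determine the error of the stored model itself. For $\mu$-strongly convex objectives, and for all but extreme values of $R$, its worst-case expected error under the best fixed learning rate schedule is

$$\Theta\Big(\frac{G^2}{\mu T}+\epsilon GR\,\log\frac{G}{\mu\epsilon R}\Big).$$

The upper bound needs no smoothness, averaging or extra memory. The lower bound holds for every schedule, even with exact subgradients. Thus annealing removes the logarithm in $T$, as it does in exact arithmetic, but rounding creates a second logarithm that annealing cannot remove. Stopping at a random time does remove it, and gives the floor $\epsilon GR/2$ to first order, with the optimal constant.

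## 1 Introduction

Embedding tables account for most of the training memory in many recommender systems. Zhang et al. [2018] halve this cost by storing the tables in FP16, computing each update in higher precision, and writing it back with stochastic rounding [Gupta et al., 2015]. For $\mu$-strongly convex objectives whose stochastic gradients have second moment at most $G^2$, their main theorem bounds the error of the average of $T$ iterates by $O(G^2\log T/(\mu T))+\epsilon G\|w^*\|/2$.

Forming that average takes a second, higher-precision table, which cancels the memory saving. The model that is actually deployed is the last iterate. In exact arithmetic, the last iterate loses a factor $\log T$ under the usual learning rates [Shamir and Zhang, 2013, Harvey et al., 2019], and under any predetermined schedule that does not know the horizon [de Feo, 2026]. If the horizon is known, annealing the learning rate recovers the optimal rate [Jain et al., 2019]. Rounding changes the picture: its variance is linear in the learning rate, while that of gradient noise is quadratic, so small steps do not suppress it.

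In this paper, we work out what learning rate schedules can achieve for the stored model. Specifically,

- We give a schedule, depending only on $\mu$ and $T$, under which the stored model has error $O(G^2/(\mu T))$ plus a floor that does not grow with $T$ (Theorem 1). The analysis covers subnormal numbers.
- We prove a matching lower bound against all fixed schedules (Theorem 2). The optimal floor exceeds that of the averaged iterate by a logarithm of the precision. This is our main technical result.
- We show that a random stopping time removes this logarithm (Theorem 4). The resulting bound holds for a stored iterate and for a weighted average. It improves both the rate and the floor that the argument of Zhang et al. [2018] establishes.

Among earlier analyses of stochastic rounding, Li et al. [2017] and Li and De Sa [2019] treat averaged or randomly selected iterates. Yang et al. [2019] lower the floor on smooth problems by keeping a high-precision average, and Nikdan et al. [2026] feed rounding errors into a momentum buffer. Lower bounds are known for quadratics: Kim and Park [2026] study weights on a fixed-point grid, and Wang and Mahoney [2026] study rounded features in linear regression. We are not aware of an earlier tight last-iterate bound for stochastically rounded weights on general strongly convex objectives.

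Section 2 describes the update and gives the upper bound. Section 3 gives the lower bound and the effect of random stopping. Proofs are in Appendix A. Norms are Euclidean, and $\log$ is the natural logarithm.

## 2 Training with Stochastic Rounding and No Averaging

We first fix the model. In Section 2.1 we revisit the existing bound, and in Section 2.2 we state our guarantee.

**The number format and the update.** A format is a closed set $S\subset\mathbb R$ such that any consecutive elements $l<u$ satisfy

$$u-l\le \epsilon|x|+\eta\qquad\text{for all }x\in(l,u), \tag{1}$$

where $0<\epsilon\le1/2$ and $\eta\ge0$. FP16 has $\epsilon=2^{-10}$, and $\eta=2^{-24}$ accounts for its subnormals. When $\epsilon$ is a power of two, the format with unbounded exponent,

$$S_\epsilon=\{0\}\cup\{\pm2^e(1+k\epsilon): e,k\in\mathbb Z,\ 0\le k<1/\epsilon\},$$

has $\eta=0$. Stochastic rounding $Q$ fixes the points of $S$. It sends $x\in(l,u)$ to $u$ with probability $(x-l)/(u-l)$ and to $l$ otherwise. It acts on each coordinate with fresh randomness.

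No strongly convex function has bounded subgradients on all of $\mathbb R^d$. We therefore clip the parameters to a box $W$ whose endpoints lie in $S$.

**Algorithm 1** Low-precision SGD

```
Require: a representable w_0 in W; learning rates α_0, ..., α_{T-1} ≥ 0
for t = 0, ..., T-1:
    query a stochastic gradient g_t at w_t
    ŵ ← Clip_W(w_t − α_t g_t)          ▷ exact arithmetic
    w_{t+1} ← Q(ŵ)
return w_T
```

**Assumption 1.** *The function $F:\mathbb R^d\to\mathbb R$ is $\mu$-strongly convex, and $w^*$ minimizes it over $W$. At each representable $w\in W$, the oracle returns a fresh sample $g$, with a law depending only on $w$, such that $\mathbb E[g]\in\partial F(w)$ and $\mathbb E\|g\|^2\le G^2$.*

An *instance* consists of $F$, $W$, $w_0$ and the oracle. Its *error* is $\mathbb E[F(w_T)]-F(w^*)$.

### 2.1 The bound for the averaged iterate

Zhang et al. [2018] use the learning rate $\alpha_t=\frac1\mu\big(\frac{1+\epsilon}{t+1}+\epsilon\big)$. Their Equation (62) has $-\epsilon$ in place of the last $+\epsilon$. With this sign restored and $\eta=0$, their argument bounds the uniform average $\bar w_T$ by

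$$\mathbb E[F(\bar w_T)]-F(w^*)\le\frac{(1+2\epsilon)^2G^2}{2\mu}\frac{1+\log(T+1)}{T+1}+\frac\epsilon2G\|w^*\|+\frac{\epsilon(1+2\epsilon)G^2}{2\mu}. \tag{2}$$

In the clipped model, the last term cannot be dropped for their schedule. Take $F(w)=w+w^2/2$ on $[0,1]$ and $g=1+w\pm3$ with a fair sign. Then $w^*=0$, but $\mathbb E[w_t]\ge\epsilon/2$ for all $t\ge1$. We use (2) as the baseline.

### 2.2 Theoretical guarantee

Define

$$\theta=G\big(\epsilon\|w^*\|+\eta\sqrt d\big)+\frac{\epsilon^2G^2}{2\mu},\qquad L=\log\Big(1+\frac{2G^2}{\mu\theta}\Big)\le\log\Big(1+\frac4{\epsilon^2}\Big).$$

**Theorem 1.** *Let Assumption 1 hold, let $T\ge2$ and $n=\lfloor T/2\rfloor$, and set*

$$\alpha_t=\frac{2}{\mu(t+2)}\quad(t<T-n),\qquad \alpha_t=\frac{T-t}{\mu n^2}\quad(T-n\le t<T).$$

*Then the output of Algorithm 1 satisfies*

$$\mathbb E[F(w_T)]-F(w^*)\le\frac{30G^2}{\mu T}+\frac{3+L}{2}\,\theta+\frac{\epsilon^2L^2G^2}{8\mu}. \tag{3}$$

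No factor $\log T$ appears, either in the rate or in the floor. For FP16 we always have $L<16$. The schedule does not need to know $G$, $\epsilon$ or $\|w^*\|$.

Gradients of embedding tables are sparse, and the bound adapts to this. Suppose that at every point, coordinate $i$ of the gradient is nonzero with probability at most $p_i\le1$. In the definition of $\theta$, we may then replace $\|w^*\|$ by $(\sum_ip_i(w_i^*)^2)^{1/2}$ and $d$ by $\sum_ip_i$; see Appendix A.1.

Linear decay of the learning rate follows Zamani and Glineur [2023] and Defazio et al. [2023]. Our proof tracks a Moreau envelope with a shrinking parameter. This is a form of the moving-comparator argument of Zamani and Glineur [2023], and envelope potentials also appear in Condat and Richtárik [2026]. We stop shrinking the parameter at the scale $\theta/G^2$ set by rounding, which keeps the floor independent of $T$.

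## 3 The Limits of Learning Rate Schedules

The floor in (3) has a factor $L$ that is absent for averaged iterates. In Section 3.1 we show that this loss is necessary for fixed schedules. In Section 3.2 we remove it by randomization.

### 3.1 A lower bound for every schedule

Given a bound $R$ on $\|w^*\|$, let

$$N=\frac{G}{\mu\epsilon R}.$$

This is the length scale $G/\mu$ of the problem divided by the grid spacing at magnitude $R$.

**Theorem 2.** *There is a universal constant $c>0$ with the following property. Let $S=S_\epsilon$, let $\mu,G,R>0$ satisfy $2\le N\le\epsilon^{-2}$, and let $T\ge1$. For any fixed $\alpha_0,\dots,\alpha_{T-1}\ge0$, some instance satisfying Assumption 1 and $\|w^*\|\le R$ has*

$$\mathbb E[F(w_T)]-F(w^*)\ge c\Big(\frac{G^2}{\mu T}+\epsilon GR\log N\Big). \tag{4}$$

*The instance can be chosen to have either one of the following properties.*

*(a) $F$ is infinitely differentiable and $d\le11+\log_2N$.*

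*(b) The oracle is deterministic and returns an exact subgradient.*

**Corollary 3.** *Let $S=S_\epsilon$, $T\ge2$ and $\epsilon\log(e/\epsilon)\le\mu R/G\le1/(2\epsilon)$. Over fixed schedules and instances with $\|w^*\|\le R$,*

$$\inf_{\alpha}\ \sup_{\text{instances}}\ \big(\mathbb E[F(w_T)]-F(w^*)\big)=\Theta\Big(\frac{G^2}{\mu T}+\epsilon GR\log\frac{G}{\mu\epsilon R}\Big),$$

*with universal constants.*

Part (a) shows that the dimension need not grow with $T$. Part (b) shows that larger mini-batches do not help in the worst case.

The construction uses a coordinate of magnitude about $R$ that is confined to two adjacent representable values. Such a coordinate acts as a switch. However small the learning rate is, it moves by a full grid spacing when it moves at all. This can change $F$ by about $\epsilon GR$ and select a different affine piece of $F$. Descent on the selected piece pushes another coordinate away from its optimum. We repeat this in about $\log N$ stages of geometrically decreasing duration, so that too little time remains to undo the earlier stages. Ten switches are reused throughout. This matters because a fresh switch for each stage would divide the norm budget $R$ among them.

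Maxima of affine pieces that activate in sequence go back to Harvey et al. [2019], and geometric stages are used by Beretta et al. [2026]. Those constructions rely on the step size to change pieces, so their effect vanishes with the learning rate. Ours relies on the grid.

### 3.2 Random stopping

Theorem 2 exploits a known final time. The next result combines the weights of Lacoste-Julien et al. [2012] with random stopping as in Ghadimi and Lan [2013].

**Theorem 4.** *Let Assumption 1 hold and let $\alpha_t=4/(\mu(t+2))$. Before training, draw $\sigma\in\{0,\dots,T\}$ independently, with $\Pr[\sigma=t]$ proportional to $t+1$, and stop after $\sigma$ steps. Then*

$$\mathbb E[F(w_\sigma)]-F(w^*)\le\frac{4(1+\epsilon)G^2}{\mu(T+2)}+\frac G2\big(\epsilon\|w^*\|+\eta\sqrt d\big)+\frac{\epsilon^2G^2}{4\mu}. \tag{5}$$

*The same bound holds for the average of $w_0,\dots,w_T$ with these weights.*

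Compared with (2), the logarithm is gone, the term of order $\epsilon G^2/\mu$ becomes one of order $\epsilon^2G^2/\mu$, and $w_\sigma$ is a stored model.

Zhang et al. [2018] remark that a representable output must have a floor, and in fact the constant $1/2$ is sharp. Take $W=[1,1+\epsilon]$, $w^*=1+\epsilon/2$ and $F(w)=(G-\mu\epsilon/2)|w-w^*|+\frac\mu2(w-w^*)^2$. As $\epsilon\to0$, every point of $S_\epsilon$ has error at least $(1-o(1))\epsilon G|w^*|/2$.

## 4 Conclusions and Future Work

We determined, up to universal constants, the error of the model that low-precision SGD stores. The best fixed schedule attains the rate $1/T$ with a floor of order $\epsilon GR\log N$. Random stopping lowers the floor to order $\epsilon GR$.

The lower bound assumes an unbounded exponent range and has a very small constant. It identifies the order of growth and does not predict the size of the effect in FP16. We leave open the sharp constant, the regime $R<\epsilon\log(e/\epsilon)G/\mu$, and learning rates that adapt to the gradients, such as those of Adagrad.

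## A Proofs

We write $\Delta(w)=F(w)-F(w^*)$, $D_t=\|w_t-w^*\|$ and $\theta_0=G(\epsilon\|w^*\|+\eta\sqrt d)$. The symbol $\mathbb E_t$ denotes expectation given the history up to $w_t$.

### A.1 Variance of a Rounded Step

The variance estimate below is Lemma 2 of Zhang et al. [2018], extended to clipping and subnormals.

**Lemma 5.** *For any $z\in W$ determined by the history up to $w_t$,*

$$\mathbb E_t\|w_{t+1}-z\|^2\le(1-\mu\alpha_t)\|w_t-z\|^2-2\alpha_t\big(F(w_t)-F(z)\big)+v_t,$$

*where $v_t=(1+\epsilon)\alpha_t^2G^2+\alpha_t(\theta_0+\epsilon GD_t)$.*

*Proof.* Let $\hat w$ be the clipped point, so that $|\hat w_i-w_{t,i}|\le\alpha_t|g_{t,i}|$. Suppose $\hat w_i$ lies strictly between consecutive $l,u\in S$. Since $w_{t,i}\in S$, the rounding variance is

$$(u-\hat w_i)(\hat w_i-l)\le(u-l)\operatorname{dist}(\hat w_i,S)\le(\epsilon|\hat w_i|+\eta)\,\alpha_t|g_{t,i}|. \tag{6}$$

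If $\hat w_i\in S$, the variance is zero. We sum over $i$, use $|\hat w_i|\le|w_{t,i}|+\alpha_t|g_{t,i}|$, and apply Cauchy–Schwarz:

$$\mathbb E_t\|w_{t+1}-\hat w\|^2\le\epsilon\alpha_t^2G^2+\alpha_t\mathbb E_t\sum_i(\epsilon|w_{t,i}|+\eta)|g_{t,i}|\le\epsilon\alpha_t^2G^2+\alpha_t(\theta_0+\epsilon GD_t).$$

Rounding is unbiased, so $\mathbb E_t\|w_{t+1}-z\|^2=\mathbb E_t\|\hat w-z\|^2+\mathbb E_t\|w_{t+1}-\hat w\|^2$. Clipping is the projection onto $W$, so

$$\mathbb E_t\|\hat w-z\|^2\le\|w_t-z\|^2-2\alpha_t\langle\mathbb E_tg_t,w_t-z\rangle+\alpha_t^2G^2.$$

By strong convexity, the inner product is at least $F(w_t)-F(z)+\frac\mu2\|w_t-z\|^2$. □

For sparse gradients, Cauchy–Schwarz bounds the expected sum over $i$ by $G(\sum_ip_i(\epsilon|w_{t,i}|+\eta)^2)^{1/2}$. The triangle inequality then gives Lemma 5 with the smaller $\theta_0$ described in Section 2.2, and the remaining proofs are unchanged.

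Taking $z=w^*$ and using $\epsilon GD_t\le\mu D_t^2/2+\epsilon^2G^2/(2\mu)$, we obtain

$$\mathbb ED_{t+1}^2\le\Big(1-\frac{\mu\alpha_t}2\Big)\mathbb ED_t^2-2\alpha_t\mathbb E\Delta(w_t)+(1+\epsilon)\alpha_t^2G^2+\alpha_t\theta. \tag{7}$$

Since $\Delta(w_t)\ge\mu D_t^2/2$, this implies

$$\mathbb ED_{t+1}^2\le(1-\mu\alpha_t)\mathbb ED_t^2+2\alpha_t^2G^2+\alpha_t\theta. \tag{8}$$

### A.2 Proof of Theorem 1

Let $s=T-n$, $\nu=G^2/(\mu n)$ and $B=8\nu+\theta$.

**Step 1: Distance to the minimizer.** For $t<s$, multiplying (8) by $(t+1)(t+2)$ gives

$$(t+1)(t+2)\mathbb ED_{t+1}^2\le t(t+1)\mathbb ED_t^2+\frac{8G^2}{\mu^2}+\frac{2(t+1)\theta}{\mu}.$$

Summing yields $\mu\mathbb ED_s^2\le8G^2/(\mu(s+1))+\theta\le B$. For $t\ge s$ we have $\mu\alpha_t\le1$ and $2\alpha_tG^2+\theta\le B$. By (8) and induction,

$$\mu\,\mathbb ED_t^2\le B\qquad(s\le t\le T). \tag{9}$$

**Step 2: The envelope.** Set $\tau_T=1/(\mu n)+\theta/G^2$ and $\tau_t=\tau_{t+1}+2\alpha_t$ for $s\le t<T$. Define

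$$V_t=\min_{z\in W}\Big\{\Delta(z)+\frac{\|w_t-z\|^2}{2\tau_t}\Big\},$$

and let $z_t$ attain the minimum. The minimized function is $(1/\tau_t)$-strongly convex. Comparing its values at $w_t$ and $z_t$ gives $F(w_t)-F(z_t)\ge\|w_t-z_t\|^2/\tau_t$.

We now use $z_t$ as a candidate in $V_{t+1}$ and apply Lemma 5:

$$\mathbb E_tV_{t+1}\le\Delta(z_t)+\frac{(1-2\alpha_t/\tau_t)\|w_t-z_t\|^2+v_t}{2\tau_{t+1}}=V_t+\frac{v_t}{2\tau_{t+1}}.$$

The candidate $z=w^*$ gives $V_s\le D_s^2/(2\tau_s)$. Also, $F$ has a subgradient of norm at most $G$ at $w_T$, so $V_T\ge\Delta(w_T)-\tau_TG^2/2$. Therefore

$$\mathbb E\Delta(w_T)\le\frac{\nu+\theta}2+\frac{\mathbb ED_s^2}{2\tau_s}+\sum_{t=s}^{T-1}\frac{\mathbb Ev_t}{2\tau_{t+1}}. \tag{10}$$

**Step 3: The sums.** With $k=T-t\le n$, we have $\tau_{t+1}=\tau_T+k(k-1)/(\mu n^2)\ge k^2/(\mu n^2)$. Hence

$$\sum_{t=s}^{T-1}\frac{\alpha_t^2G^2}{\tau_{t+1}}\le\nu.$$

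Moreover, $1/\mu\le\tau_s\le\tau_T+2/\mu$ and $2\alpha_t/\tau_{t+1}\le2$. Since $x\le2\log(1+x)$ on $[0,2]$,

$$\sum_{t=s}^{T-1}\frac{\alpha_t}{2\tau_{t+1}}\le\frac12\log\frac{\tau_s}{\tau_T}\le\frac L2.$$

By (9), $\mathbb Ev_t\le2\alpha_t^2G^2+\alpha_t(\theta+\epsilon G\sqrt{B/\mu})$. Substituting into (10),

$$\mathbb E\Delta(w_T)\le\frac{\nu+\theta}2+\frac B2+\nu+\frac{L\theta}2+\frac{\epsilon GL}{2}\sqrt{\frac B\mu}.$$

The last term is at most $B/2+\epsilon^2G^2L^2/(8\mu)$. The total is thus at most $9.5\nu+(3+L)\theta/2+\epsilon^2G^2L^2/(8\mu)$, and $n\ge T/3$ gives (3). □

### A.3 Proof of Theorem 2

**Normalization.** Dividing $F$ by $\mu$ and multiplying the learning rates by $\mu$ makes $\mu=1$. The substitution $F\mapsto4^kF(2^{-k}\cdot)$ multiplies $W$, the iterates, $G$ and $R$ by $2^k$, and it preserves $S_\epsilon$. Neither operation changes $N$ or the ratio of the error to $G^2/\mu$. We may therefore assume $\mu=1$ and $32\le G<64$.

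It now suffices to find one instance with error $\Omega(1/T)$ and one with error $\Omega((\log N)/N)$, and to take the worse of the two. Steps with $\alpha_t=0$ have no effect, so we delete them.

Choose an integer power of four $\delta\in(\epsilon R/16,\epsilon R/4]$ and let $m=\delta/\epsilon$. Then $m\le R/4$ is a power of two, $m$ and $m+\delta$ are consecutive in $S_\epsilon$, and

$$2/N<\delta<16/N.$$

Let $A_t=\sum_{k=t}^{T-1}\alpha_k$ be the total learning rate that remains at step $t$.

If $A_0\le1/2$, take $F(w)=w^2/2$ on $[0,1]$, with $w_0=1$ and exact gradients. Then $\mathbb Ew_T=\prod_t(1-\alpha_t)\ge1/2$, so the error is at least $1/8$. This proves both (a) and (b) in this case.

From now on assume $A_0>1/2$, and let $t_0$ be the last index with $A_{t_0}>1/2$. Set

$$\beta_t=\min\{\alpha_t,1\},\qquad K=\sum_{t\ge t_0}\beta_t^2.$$

Since $\sum_{t\ge t_0}\beta_t>1/2$ and $A_{t_0+1}\le1/2$, we have

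$$K\ge\frac1{4T},\qquad\prod_{t>t_0}(1-\alpha_t)\ge\frac12. \tag{11}$$

The next two lemmas treat large and small final steps.

**Lemma 6.** *The instance $F(w)=w^2/2$ on $[-1,1]$, with $w_0=0$ and $g=w\pm1$ for a fair sign, has error at least $K/16$.*

*Proof.* If $\alpha_t\le1$, no clipping occurs. Rounding cannot decrease the second moment, so $\mathbb Ew_{t+1}^2\ge(1-\alpha_t)^2\mathbb Ew_t^2+\alpha_t^2$. If $\alpha_{t_0}>1$, at least one of the two signs sends the iterate to $\pm1$, so $\mathbb Ew_{t_0+1}^2\ge1/2$. In both cases, unrolling from $t_0$ and using (11) gives $\mathbb Ew_T^2\ge K/8$. □

**Lemma 7.** *There is a universal $N_0$ such that the following holds for $N_0\le N\le\epsilon^{-2}$. Let $h=N^{-1/4}$ and $J=\lfloor(\log_2N)/64\rfloor$, and suppose $\alpha_t\le h$ for all $t\ge t_0$. If the law of the gradient noise may depend on $t$, then there is an infinitely differentiable, $1$-strongly convex instance in dimension $J+10$ with $\|w^*\|\le R$, $\|g_t\|\le22$ and error at least $J/(2N)$.*

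*Proof.* Throughout, $N$ is sufficiently large and all implied constants are universal.

**Step 1: The objective.** For $1\le j\le J$, let $\kappa_j=256^{-j}$ and $r_j=\sqrt{\delta\kappa_j}$. Then $\kappa_j\ge\sqrt h$, and $r_j$ is a power of two. The coordinates are ten switches $x_0,\dots,x_9\in[m,m+\delta]$ and variables $y_j\in[0,r_j]$. Write

$$b_i=(x_i-m)/\delta,\qquad u_j=y_j/r_j.$$

At representable points, $b_i\in\{0,1\}$. Let $w^*=w_0$ be the point where all $b_i$ and $u_j$ vanish. Its norm is $\sqrt{10}\,m\le R$.

Let $\varphi$ be a smooth convex function equal to $0$ for $u\le1/4$ and to $2u-1$ for $u\ge3/4$. Then $\varphi(u)\ge\max\{0,2u-1\}$ and $0\le\varphi'\le2$.

Let $M$ be the convolution of the maximum function on $\mathbb R^{J+1}$ with a smooth symmetric density supported in $[-1/4,1/4]^{J+1}$. Then $M$ is smooth, convex and at least the maximum, and its gradient is a probability vector. It equals its largest argument wherever that argument exceeds all the others by more than $1/2$. Define

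$$\Phi=\sum_{k=1}^J\varphi(u_k),\qquad \ell_j=\sum_{k<j}(2u_k-1)-7u_j+10\,b_{j\bmod10}-1,$$

$$F(w)=\delta\,M(\Phi,\ell_1,\dots,\ell_J)+\tfrac12\|w-w^*\|^2. \tag{12}$$

This function is smooth and $1$-strongly convex, and $F\ge\delta\Phi\ge0$. At $w^*$ we have $\Phi=0$ and $\ell_j\le-1$, so $F(w^*)=0$ and $w^*$ is the minimizer.

The gradient of the first term of (12) has an $x$-part of norm at most $10$. Its $y_k$-component has size at most $7\sqrt{\delta/\kappa_k}$, so its $y$-part has norm $O(N^{-7/16})$. On $W$ we also have $\|w-w^*\|=O(N^{-1/2})$. Hence $\|\nabla F\|\le11$ on $W$.

**Step 2: The stages and the noise.** Put $\kappa_{J+1}=0$. Stage $j$ consists of a work window followed by a reset window:

$$I_j=\{t:\kappa_j/32<A_t\le2\kappa_j\},\qquad I_j'=\{t:2\kappa_{j+1}<A_t\le\kappa_j/32\}.$$

The stages are consecutive, begin after $t_0$, and continue to the end of training. The sum of the learning rates in a window is within $h$ of the difference of its two thresholds.

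During stage $j$, we call $b=b_{j\bmod10}$ the current switch. Let

$$q_t=\min\{1,\alpha_t(10+\delta)/\delta\}.$$

Since $\alpha_t\le h$ and $10/\delta\ge1/h$, we have $q_t\ge\alpha_t/h$.

The oracle returns $\nabla F(w_t)$, with one exception. If $t\in I_j$ and $b=0$, it adds $\pm q_t\delta/\alpha_t$, with a fair sign, to the coordinate of the current switch. This noise has size at most $11$, so $\|g_t\|\le22$. The iterate stays at $w^*$ until stage 1.

We first analyze a *reference process*. It uses the same noise rule, but in stage $j$ it replaces $\nabla F(w)$ by

$$(w-w^*)+\delta\nabla\ell_j\quad\text{if }b=1,\qquad\qquad(w-w^*)+\delta\nabla\Phi\quad\text{if }b=0. \tag{13}$$

In this process the switches behave as follows.

- The current switch falls from $1$ to $0$ with probability $q_t$.
- It rises from $0$ to $1$ with probability $q_t/2$ during $I_j$, and never during $I_j'$.
- Any other switch that is at $0$ stays there.

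The coordinate $u_j$ is zero until stage $j$ begins. From then on, its increment before clipping and rounding is

$$a_t=-\frac{\alpha_t}{\kappa_j}(\gamma_t+\kappa_ju_j).$$

Here $\gamma_t=-7$ if $t$ is in stage $j$ and $b=1$, and $\gamma_t\in[0,2]$ otherwise. Let $X_t$ be the value of $b-1/3$ at step $t$. Then $|a_t|\le7\alpha_t/\kappa_j$, and

$$a_t\ge\frac{\alpha_t}{\kappa_j}(1-\kappa_j+9X_t)\ \text{ for }t\in I_j,\qquad a_t\ge-\frac{3\alpha_t}{\kappa_j}\ \text{ for }t\text{ after }I_j. \tag{14}$$

Let $\xi_t$ be the rounding error of $y_j$ at step $t$, divided by $r_j$.

**Step 3: A good event.** For each $j$, each of the following statements fails with probability $O(\sqrt h)$ in the reference process.

*(i) If $j<J$, the current switch is $0$ at the end of stage $j$.*

The failure probability is at most

$$\prod_{t\in I_j'}(1-q_t)\le\exp\Big(1-\frac{3\kappa_j}{128h}\Big),$$

and $\kappa_j/h\ge h^{-1/2}$.

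*(ii) For every interval $I\subseteq I_j$, we have $|\sum_{t\in I}\alpha_tX_t|\le\kappa_j/144$.*

On $I_j$, the transition probabilities give $\mathbb E_tX_{t+1}=(1-3q_t/2)X_t$. Also $|1-3q_t/2|\le1-q_t/2$. For $t\le k$ in $I_j$, it follows that $|\mathbb E[X_tX_k]|\le\prod_{t\le i<k}(1-q_i/2)$. Using $\alpha_k\le hq_k$ and telescoping,

$$\sum_{k\ge t}\alpha_k\prod_{t\le i<k}(1-q_i/2)\le2h.$$

Every prefix sum of $\alpha_tX_t$ over $I_j$ therefore has second moment at most $4h\sum_{t\in I_j}\alpha_t\le8h\kappa_j$.

Since $h/\kappa_j\le\sqrt h$, we can split $I_j$ into $O(1)$ consecutive blocks, each with total learning rate at most $\kappa_j/576$. By Chebyshev's inequality, with probability $1-O(h/\kappa_j)$ all prefix sums that end at block boundaries have size at most $\kappa_j/576$. Since $|X_t|\le1$, all prefix sums then have size at most $\kappa_j/288$. This gives (ii).

*(iii) For every interval $I$ of steps from the start of stage $j$ onward, we have $|\sum_{t\in I}\xi_t|\le1/16$.*

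The $\xi_t$ are martingale differences. By (6), their conditional variances are at most $\epsilon|a_t|$. These sum to at most $14\epsilon\le14h^2$, where we used $N\le\epsilon^{-2}$. By Doob's maximal inequality, all prefix sums have size at most $1/32$ with probability $1-O(h^2)$. This gives (iii).

Let $\mathcal E$ be the event that (i)–(iii) hold for every $j$. Then $\Pr[\mathcal E]\ge1-O(J\sqrt h)\ge1/2$.

**Step 4: Each stage leaves its coordinate high.** We claim that on $\mathcal E$, $u_j\ge3/4$ at every time from the end of $I_j$ through time $T$.

A step that is clipped at the upper endpoint ends with $u_j=1$. Any other step changes $u_j$ by at least $a_t+\xi_t$. Over any interval of steps, (14) leaves three possible sources of loss:

- The terms in $X_t$ cost at most $9/144=1/16$, by (ii).
- The steps after $I_j$ cost at most $3/32$, because their learning rates sum to at most $\kappa_j/32$.
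- Rounding costs at most $1/16$, by (iii).

The total loss is at most $7/32$. If upper clipping has occurred, summing from its last occurrence gives $u_j\ge1-7/32$. If it has not, we sum from the start of $I_j$. The positive terms of (14) then contribute at least $(1-\kappa_j)(2-1/32-\sqrt h)\ge1$, which gives the same bound. The claim follows.

**Step 5: The reference process is the true process.** Work on $\mathcal E$ at any step of stage $j$. By (i), all switches other than the current one are $0$. By Step 4, $u_k\ge3/4$ for $k<j$. Also $u_k=0$ for $k>j$.

Put $P=\sum_{k<j}(2u_k-1)$, so that $\Phi=P+\varphi(u_j)\le P+1$. Any $\ell_i$ whose switch is $0$ satisfies $\ell_i\le\Phi-1$.

*Case 1: $b=0$.* All switches are $0$, so $\Phi$ exceeds every $\ell_i$ by at least $1$.

*Case 2: $b=1$.* Here $\ell_j=P+9-7u_j\ge P+2\ge\Phi+1$. The other pieces that use the current switch satisfy

$$\ell_i=P+(2u_j-1)-(i-j-1)+9\le P+1\qquad(i\ge j+10),$$

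$$\ell_i=P-\sum_{i\le k<j}(2u_k-1)-7u_i+9\le P-5-\tfrac{21}4+9<P\qquad(i\le j-10).$$

So $\ell_j$ exceeds every other argument of $M$ by at least $1$.

In both cases (13) equals $\nabla F$. If the two processes use the same random draws, they therefore agree on $\mathcal E$, by induction on $t$. On that event, Step 4 gives $F(w_T)\ge\delta\Phi\ge\delta J/2$. Since $F\ge0$, the error is at least $\delta J/4\ge J/(2N)$. □

**Proof of part (a).** Lemma 6 and (11) give error $\Omega(1/T)$. For the floor, there are three cases.

*Case 1: $N<N_0$.* Take $W=[m,m+\delta]$, $w^*=m+\delta/2$ and $F(w)=(\frac12+\frac1\delta)(w-w^*)^2$, with exact gradients. These have size at most $5$. Both representable points have error at least $\delta/4\ge1/(2N)$. This is $\Omega((\log N)/N)$ because $N$ is bounded.

*Case 2: $K\ge N^{-1/2}$.* Lemma 6 gives error at least $N^{-1/2}/16\ge(\log N)/(16N)$.

*Case 3: $N\ge N_0$ and $K<N^{-1/2}$.* Then $\alpha_t\le N^{-1/4}$ for all $t\ge t_0$, so Lemma 7 applies. It remains to remove the dependence of the oracle on $t$, which we do by storing the time in one more coordinate.

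Add a coordinate $z\in[0,\zeta]$, where $\zeta$ is a power of two. Add $z^2/2$ to $F$, and start at $z=\zeta2^{-T}$. When $z=\zeta2^{t-T}$ for some $0\le t<T$, the oracle uses the noise rule of step $t$. Independently, it returns $-z/\alpha_t$ in the new coordinate with probability $1-1/(2T)$, and otherwise returns the value that makes the mean equal to $z$. At any other $z$, it returns the exact gradient.

For small enough $\zeta$, the new component has size at most $1$, so Assumption 1 holds. With probability at least $1/2$, the first alternative is drawn at all $T$ steps, and $z$ doubles each time. Conditioned on this, the other coordinates evolve as in Lemma 7. The error is therefore at least $J/(4N)=\Omega((\log N)/N)$, and the dimension is $J+11$. □

**Proof of part (b).** We store the time in $T$ coordinates without using noise. Choose powers of two $\omega_t$ such that $\beta_t/2<\omega_t\le\beta_t$ for $t\ge t_0$, and $\omega_t\le\min\{\alpha_t,1/T\}$ for $t<t_0$. On the box $\prod_{t=0}^{T-1}[0,\omega_t]$, start at $z=0$ and let

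$$C(z)=\tfrac12\|z\|^2+\max\{0,-z_0,\dots,-z_{T-1}\}.$$

Let $t(z)=1+\max\{k:z_k>0\}$, with $t(0)=0$. If $t(z)<T$, the oracle returns $z-e_{t(z)}$, where $e_k$ is the $k$-th unit vector. This is a subgradient because $z\ge0$ and $z_{t(z)}=0$. If $t(z)=T$, the oracle returns $z$. On the box $\|z\|\le3/2$, so these vectors have norm at most $5/2$.

By induction, $t(z)=t$ at step $t$: that step moves coordinate $t$ exactly to $\omega_t$ and leaves the later coordinates at zero. For $t\ge t_0$, each later step $k$ multiplies the mean of coordinate $t$ by $1-\alpha_k$. By (11), its final mean is at least $\beta_t/4$. By Jensen's inequality, $C$ alone has error at least $K/32$.

This replaces Lemma 6, both for the $1/T$ term and in Case 2. Case 1 already uses exact gradients. In Case 3, use the objective

$$F(w)+6\max\{0,m-x_0,\dots,m-x_9\}+C(z),$$

with $F$ from (12). The middle term vanishes on the box, and the oracle reads the time from $z$. Wherever Lemma 7 adds noise to the current switch, the oracle now adds $-q_t\delta/(2\alpha_t)$. This number lies in $[-6,0]$ and the switch is at $m$, so the added vector is a subgradient of the middle term.

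The switch still rises with probability $q_t/2$, so $w_t$ has the same law as in Lemma 7. All returned subgradients have norm at most $11+6+5/2<32$, and the error is at least $J/(2N)$. □

### A.4 Proof of Corollary 3

Let $\lambda=\log(e/\epsilon)$. The hypothesis says $2\le N\le\epsilon^{-2}/\lambda$, so Theorem 2 gives the lower bound.

For the upper bound, note that $\epsilon GR=G^2/(\mu N)$ and $\mu\theta/G^2\le1/N+\epsilon^2/2\le3/(2N)$. The function $x\mapsto x(3+\log(1+2/x))$ is increasing, so the middle term of (3) is $O(\epsilon GR\log N)$.

Since $L=O(\lambda)$, it remains to check that $\epsilon^2\lambda^2=O((\log N)/N)$. If $N\ge1/\epsilon$, then $\lambda=O(\log N)$ and $\epsilon^2\lambda\le1/N$. If $N<1/\epsilon$, then $\epsilon^2\lambda^2=O(\epsilon)=O(1/N)$. □

### A.5 Proof of Theorem 4

Consider the process without stopping. With $\alpha_t=4/(\mu(t+2))$, inequality (7) rearranges to

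$$\mathbb E\Delta(w_t)\le\frac\mu8\Big(t\,\mathbb ED_t^2-(t+2)\,\mathbb ED_{t+1}^2\Big)+\frac{2(1+\epsilon)G^2}{\mu(t+2)}+\frac\theta2.$$

Multiply by $t+1$ and sum over $0\le t\le T$. The distance terms telescope to a nonpositive quantity. Dividing by $\sum_t(t+1)=(T+1)(T+2)/2$ gives

$$\mathbb E\Delta(w_\sigma)\le\frac{4(1+\epsilon)G^2}{\mu(T+2)}+\frac\theta2,$$

which is (5). The bound for the weighted average follows from Jensen's inequality. □
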